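# Untrained Attention Recovers a Hidden Signal at the Computational Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A context of $L$ Gaussian tokens in dimension $d$ contains $R\ll L$ tokens shifted by $\theta$ along an unknown direction. We start from a random query and repeatedly replace it by the normalized attention output. In a long-context regime, we prove that this iteration has a sharp phase transition in $\lambda=\lim R^2\theta^4/(Ld)$. At inverse temperature $\beta\le1$ the threshold is $e^{\beta^2-2}/\beta^2$. The standard Transformer scaling is $\beta=1$, where the threshold equals $1/e$. Principal component analysis needs $\lambda>1$, and we show that low-degree polynomial estimators fail below $1/e$. For tokens of unequal strengths, we find the low-degree threshold and a fixed mixture of softmax kernels that attains it. Since the iteration is plain gradient ascent, these models show no gap between gradient dynamics and the low-degree limit.

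## 1 Introduction

Attention gives more weight to tokens that resemble its query, so a query with a faint trace of a signal should produce an output with a stronger one. Truong [1] proposed this positive feedback as the mechanism by which attention discovers a signal among noisy tokens. In that work the query is trained on an unlimited stream of fresh contexts. With so much data, averaging the tokens also finds the signal, so the power of the mechanism remains unmeasured. We ask:

> Given one context, how faint a signal can attention find by itself, and can another efficient method do better?

The tokens are $x_i=v_i\theta\xi+z_i$, where $\xi$ is an unknown unit vector, $z_i\sim N(0,I_d)$, and $R$ of the indicators $v_i$ equal one. From a random unit vector $q_0$ we iterate

$$q_{k+1}=\frac{f_{q_k}(X)}{\|f_{q_k}(X)\|},\qquad f_q(X)=\sum_{i}\frac{e^{\beta\langle q,x_i\rangle}}{\sum_j e^{\beta\langle q,x_j\rangle}}\,x_i .$$

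For $\beta=1$ this is scaled dot-product attention [2] with identity projections and the RMS-normalized query $\sqrt d\,q_k$. It uses no labels, no trained weights and no knowledge of $R$ or $\theta$.

The paper makes three contributions.

1. **A sharp threshold for softmax attention.** For $\beta\le1$, the iteration recovers $\xi$ on its natural time scale exactly when $\lambda>e^{\beta^2-2}/\beta^2$. It then identifies every informative token, and its error has the order achieved by an oracle that knows those tokens.

2. **Optimality of the standard scaling.** The threshold is $1/e$ at $\beta=1$ and larger at every $\beta<1$. Below $1/e$, all polynomials of degree at most $cd/\theta^4$ have vanishing correlation with $\xi$.

3. **Optimality of gradient ascent for every finite profile of positive strengths.** When informative tokens have different strengths, the low-degree threshold changes. The same iteration attains it with a fixed mixture of temperatures determined by the profile.

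The main difficulty is that every step reuses the same noise. The query first fits this noise, and the signal acts only through the response of that fitting process. We show that the response is positive and eventually as large as optimality requires. The feedback then blows up in finite time.

## 2 Related Work

### 2.1 Attention as Signal Extraction

The token model and the feedback picture come from [1], though we use none of its results. Barnfield, Cui and Lu [3] show that two supervised gradient steps give a query nontrivial alignment in a sparse-token model. Maulen-Soto and Boyer [4] show that attention trained on Gaussian data learns the leading principal component. Our iteration is the normalized retrieval rule of Ramsauer et al. [5], used here to find a cluster that principal components miss.

### 2.2 Computational Thresholds in High Dimensions

The constant $1/e$ and the role of exponential nonlinearities were found for hidden cliques and submatrices by Deshpande and Montanari [6] and Hajek, Wu and Xu [7]. Their message-passing algorithms cancel the echo of reused noise, change the nonlinearity at every step, and end with a cleanup stage. Our point is that an iteration with none of these features reaches the corresponding threshold.

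Sohn and Wein [8] proved the matching low-degree bound for planted submatrices. Our lower bound adapts their dual certificates and the cumulant method of Schramm and Wein [9]. Lemma 6 is in the spirit of the bounds for first-order methods in [10].

### 2.3 Gradient Dynamics on Random Landscapes

In the spiked matrix-tensor model, gradient flow is predicted to be strictly weaker than message passing [11]. For planted cliques, Gheissari, Jagannath and Xu [12] prove that a gradient descent succeeds at size $C\sqrt n$ for a large constant $C$. We know of no published proof that plain gradient ascent attains a sharp low-degree threshold strictly below the spectral one.

Our mean-field recursion is a discrete form of the Cugliandolo–Kurchan equations [13, 14]. Rigorous versions for random data with $L\asymp d$ appear in [15, 16]. We derive ours for $L\gg d$ by Bolthausen's conditioning method [17]. Our condition on the kernel is the topological trivialization condition for spherical spin glasses [18, 19].

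## 3 Token Model and Attention Dynamics

Fix a finite set $\mathcal V\subset(0,\infty)$ of strengths, with probabilities $\pi_v>0$. Let

$$x_i=v_i\theta\xi+z_i,\qquad i=1,\dots,L,$$

with $\xi\in S^{d-1}$, independent $z_i\sim N(0,I_d)$, and deterministic $v_i\in\{0\}\cup\mathcal V$. There are $R_v$ tokens of strength $v$, with $R=\sum_{v\in\mathcal V}R_v$ and $R_v/R\to\pi_v$. The other $n=L-R$ tokens are nuisance tokens. The model of [1] is $\mathcal V=\{1\}$.

Throughout, $d\to\infty$ and, for a fixed $c_0>0$,

$$\frac{R^2\theta^4}{Ld}\to\lambda\in(0,\infty),\qquad \log d\ll\theta\ll d^{1/4},\qquad d^{1+c_0}\le R\le L\le d^{1/c_0}.\tag{1}$$

An example is $L=d^2$, $\theta=d^{1/8}$, $R\sim\sqrt\lambda\,d^{5/4}$. Condition (1) forces $R/L\to0$.

### 3.1 Attention Weights and the Query Iteration

A *kernel* is a fixed finite sum

$$h(y)=\sum_\beta c_\beta e^{\beta y-\beta^2/2},\qquad \beta>0,\ c_\beta>0.$$

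A single term gives softmax. Write $\Pi y=y/\|y\|$. Starting from $q_0$ uniform on $S^{d-1}$ and independent of the tokens, set

$$a_i(q)=\frac{h(\langle q,x_i\rangle)}{\sum_jh(\langle q,x_j\rangle)},\qquad q_{k+1}=\Pi\sum_i a_i(q_k)x_i.\tag{2}$$

Let $\mathcal E(q)=\sum_iH(\langle q,x_i\rangle)$ with $H'=h$. Then (2) is projected gradient ascent on $\mathcal E$ over the sphere, with step size $1/\langle q_k,\nabla\mathcal E(q_k)\rangle$ whenever this is positive.

The alignment is $\rho=\langle q,\xi\rangle$, and $m=\theta\rho$ is its rescaled version.

### 3.2 Threshold Quantities

Define

$$\Gamma(t)=\sum_{\beta,\beta'}c_\beta c_{\beta'}e^{\beta\beta't},\qquad \psi(m)=\sum_{v,\beta}\pi_vv\,c_\beta e^{\beta vm},\qquad F(\alpha)=\sum_{v,v'}\pi_v\pi_{v'}vv'e^{vv'\alpha},$$

$$\lambda(h)=\Gamma(1)\max_{m>0}\frac{m^2}{\psi(m)^2},\qquad \lambda_*=\max_{\alpha>0}\frac{\alpha}{F(\alpha)}.$$

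The second maximum is attained at the unique $\alpha_*>0$ with $F(\alpha_*)=\alpha_*F'(\alpha_*)$.

Rescaling $h$ changes neither (2) nor $\lambda(h)$. In Sections 4 and 6 we therefore assume $\Gamma(1)=1$ and write $\sigma^2=\Gamma'(1)$.

Constants $C,c>0$ do not depend on $d$ or on any step size. "With high probability" means with probability tending to one. The letter $G$ denotes a standard Gaussian variable or vector.

## 4 Theoretical Analysis

We separate the update into a noise field and a signal push. We then describe the dynamics while $m$ is bounded, and finally follow the trajectory after $m$ escapes.

### 4.1 Noise Field and Signal Push

Let $\tau=(\log d)^{2/3}$. Let $w_\beta(y)$ be $e^{\beta y-\beta^2/2}$ times a fixed smooth cutoff of $y-\tau$, equal to one for $y\le\tau$ and zero for $y\ge\tau+1$. Put $w=\sum c_\beta w_\beta$ and $\bar w=\mathbb E[Gw(G)]$. These functions and their first two derivatives are bounded by some $W=d^{o(1)}$.

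For $u=(v,\beta)$ define

$$N(q)=\frac1{\sqrt{nd}}\sum_{v_i=0}\Big(w(\langle q,z_i\rangle)z_i-\mathbb E[w(\langle q,z_i\rangle)z_i]\Big),\qquad \delta=\frac{\sqrt{d/n}}{\bar w},$$

$$U_u(q)=\frac1{R_v\theta v}\sum_{v_i=v}w_\beta(\langle q,z_i\rangle)x_i,\qquad s_u(m)=\frac{\theta R_vvc_\beta}{n\bar w}e^{\beta vm},\qquad s=\sum_us_u .$$

The *truncated map* is

$$\mathcal T(q)=\Pi\Big(q+\delta N(q)+\sum_us_u(m)U_u(q)\Big).\tag{3}$$

It agrees with (2) whenever $\max_i\langle q,z_i\rangle\le\tau$. In all auxiliary iterations, a step that would normalize zero leaves the state unchanged.

With $t_u=s_u/(1+s)$ and $|t|=\sum_ut_u$, we can also write $\mathcal T(q)=\mathcal T_{t(m)}(q)$, where

$$\mathcal T_t(q)=\Pi\Big((1-|t|)(q+\delta N(q))+\sum_ut_uU_u(q)\Big).\tag{4}$$

Let $\kappa=\max\beta v$ and $\varepsilon_d=\theta^{-1}+\sqrt{d/R}$. Then $\psi(m)\asymp e^{\kappa m}$ for $m\ge0$. By (1), uniformly in $m$,

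$$\theta s(m)=(\sqrt\lambda+o(1))\,\delta\psi(m),\qquad \theta^2\delta\asymp d/R\le d^{-c_0},\qquad \log(1/\delta)\asymp\log d,\qquad \varepsilon_d\log d\to0.\tag{5}$$

**Lemma 1 (Regularity).** With probability at least $1-e^{-cd}$, the following hold.

- $\max_i\|z_i\|\le2\sqrt d$.
- On the unit ball, $N$ is a gradient field with $\|N\|,\|DN\|\le C$ and $\|DN(q)-DN(q')\|\le C\|q-q'\|^{1/2}+o(1)$.
- On the sphere, $U_u$ is $C\varepsilon_d$-Lipschitz and $\|U_u-\xi\|\le C\varepsilon_d$. Moreover, $U_u(q)-b_uq$ lies within $C\delta^{1/2}$ of $\mathbb R\xi$, for a scalar $b_u=O(1/\theta)$.

### 4.2 Mean-Field Description of the Alignment

Let $\phi$ be bounded and Lipschitz. A *$\phi$-scheme with step $\gamma$* starts at $q_0$ and satisfies

$$q_{k+1}=\Pi\Big(q_k+\gamma N(q_k)+\frac\gamma\theta\big(\phi(m_k)\xi+\mathrm{err}_k\big)\Big),\qquad \max_k\|\mathrm{err}_k\|=o(1).$$

Let $p_k$ be the scheme with $\phi=0$ and no errors. By rotational invariance, each $p_k$ is uniform on the sphere. For fixed $T$, and for $\gamma$ fixed or equal to $\delta$, a union bound gives

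$$\max_{k\gamma\le T}\theta|\langle p_k,\xi\rangle|\le\theta d^{-1/3}=o(1)\quad\text{with high probability.}\tag{6}$$

The next lemma lets us replace the vanishing step $\delta$ by a constant step.

**Lemma 2 (Change of Step Size).** Fix $T$ and $\phi$. There are a constant $K$ and a random function $\bar m$ on $[0,T]$, neither depending on $\gamma$, with the following property. For $\gamma=\delta$ and for each small fixed $\gamma$, with high probability $\bar m$ is $K$-Lipschitz and every $\phi$-scheme satisfies

$$\max_{k\gamma\le T}|m_k-\bar m(k\gamma)|\le K\sqrt\gamma+o(1).$$

For fixed small $\gamma$, we define a deterministic recursion in an infinite-dimensional Hilbert space. Start from a unit vector $\mathsf q_0$, and write $Q_{jk}=\langle\mathsf q_j,\mathsf q_k\rangle$. Suppose

$$\mathsf q_k\in\mathbb R\mathsf q_0+\sum_{j<k}r_{kj}\eta_j .$$

Choose $\eta_k\perp\mathsf q_0$ with $\langle\eta_j,\eta_k\rangle=\Gamma(Q_{jk})$ for $j\le k$. This is possible because

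$$\Gamma(Q_{jk})=\mathbb E[h(\langle\mathsf q_j,G\rangle)h(\langle\mathsf q_k,G\rangle)]\tag{7}$$

is a Gram matrix. With $\Gamma_2(t)=\sum c_\beta c_{\beta'}\beta^2e^{\beta\beta't}$, set

$$\mathsf o_k=\sum_{j<k}r_{kj}\Gamma'(Q_{kj})\mathsf q_j,\qquad \omega_k=\sum_{j<k}r_{kj}\Gamma_2(Q_{kj}),\qquad \mathsf N_k=\eta_k+\mathsf o_k+\omega_k\mathsf q_k .$$

Finally, let $\ell_k=\|\mathsf q_k+\gamma\mathsf N_k\|$ and $\mathsf q_{k+1}=(\mathsf q_k+\gamma\mathsf N_k)/\ell_k$. The *response coefficients* satisfy $r_{k+1,k}=\gamma/\ell_k$ and

$$\ell_kr_{k+1,j}=(1+\gamma\omega_k)r_{kj}+\gamma\sum_{j<l<k}r_{kl}\Gamma'(Q_{kl})r_{lj}\qquad(j<k).\tag{8}$$

Hence all $r_{kj}$ are positive. Since $\Gamma',\Gamma_2\le C\Gamma$ and $\sum_jr_{kj}\Gamma(Q_{kj})=\langle\mathsf q_k,\eta_k\rangle\le1$, we have $\|\mathsf o_k\|,\omega_k\le C$ uniformly in $k$ and $\gamma$.

**Lemma 3 (Mean-Field Limit).** Consider a $\phi$-scheme with fixed small $\gamma$ and no errors. Inner products among its vectors $q_j,N(q_j)$ converge in probability to those among $\mathsf q_j,\mathsf N_j$. For each fixed $k$,

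$$m_k=\sum_{j<k}r_{kj}\phi(m_j)+o_P(1).$$

The feedback mechanism is therefore described by the scalar recursion

$$\mathsf m_k=\sqrt\lambda\sum_{j<k}r_{kj}\,\psi(\mathsf m_j),\qquad \mathsf m_0=0.\tag{9}$$

### 4.3 Blow-Up and Confinement

Let $\mu_k=\langle\mathsf q_k,\eta_k+\mathsf o_k\rangle$, and let $\mathsf V_k=\eta_k+\mathsf o_k-\mu_k\mathsf q_k$ be the tangential velocity. Since $\ell_k=1+\gamma(\mu_k+\omega_k)+O(\gamma^2)$, the number $\mu_k$ is the damping rate in (8). It is controlled wherever the motion is slow.

**Lemma 4 (Damping Bound).** If $\sigma\le1$, then $\mu_k\le1+\sigma^2+C\|\mathsf V_k\|^{1/2}$.

The bound includes the critical case $\sigma=1$, which is the one needed for optimality.

**Lemma 5 (Finite-Time Blow-Up).** Suppose $\sigma\le1$ and $\lambda>\lambda(h)$. There is $T_0$ such that, for every $M$ and all sufficiently small $\gamma$, we have $\max_{k\gamma\le T_0}\mathsf m_k>M$.

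The opposite bound holds for every kernel.

**Lemma 6 (Confinement).** If $\alpha>0$ and $\lambda F(\alpha)\le\alpha$, then $0\le\mathsf m_k\le\sqrt\alpha$ for all $k$.

### 4.4 From Escape to Recovery

In this subsection $q_{k+1}=\mathcal T(q_k)$ and $s_k=s(m_k)$. The accumulated push is $P_k=\theta\sum_{j<k}s_j$.

**Proposition 1 (Escape or Confinement).**

(a) Under the hypotheses of Lemma 5, for every fixed $M$, with high probability $\max_{k\le T_0/\delta}m_k>M$.

(b) Suppose $\mathsf m_k\le M$ for all $k$ and all small $\gamma$. Then for every fixed $T$, with high probability $\max_{k\le T/\delta}|m_k|\le M+1$.

*Proof.* Take $\phi(m)=\sqrt\lambda\,\psi(\min(m,M+2))$. By (5) and Lemma 1, the trajectory is a $\phi$-scheme with step $\delta$ until $m_k$ first exceeds $M+2$. Continue it as a $\phi$-scheme after that time. Similarly, (9) agrees with its capped version up to and including the first exceedance of $M+2$.

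For small fixed $\gamma$, Lemmas 2 and 3 show that the two capped alignments differ by less than one at corresponding times. This gives (b). It also gives (a), using Lemma 5 at level $M+2$. ∎

**Proposition 2 (Escape Implies Recovery).** Under the hypotheses of Lemma 5, let $T=T_0+1$. With high probability there are times $k_1\le k_2$ such that:

1. $k_1\le T/\delta$, $\ e^{\kappa P_{k_1}}\le C\delta^{-5/6}$, and $\max_{k\le k_1}|\rho_k|=o(1)$.
2. $k_2-k_1=o(\delta^{-1/3})$ and $\sum_{k_1\le k<k_2}\min(s_k,1)\le C\log d$. For $k\ge k_1$ we have $m_k\ge1$ and $s_k\ge\delta^{3/4}$.
3. For $k\ge k_2$, we have $\|q_k-q_{k_2}\|\le1/d$ and $\|q_k-\xi\|\le C\delta^{1/2}$.

*Proof.* Work on the events of Lemma 1 and (6).

**Step 1: Push and alignment.** Suppose $k\le T/\delta$ and $P_k\le\sqrt{\theta\log d}$. Then $s_j=o(1)$ for $j<k$, so

$$q_{j+1}=\Pi(q_j+\delta N(q_j))+s_j(\xi-\rho_jq_j+o(1)).$$

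On the sphere, $q\mapsto\Pi(q+\delta N(q))-q$ is $C\delta$-Lipschitz. Grönwall's inequality gives $\theta\|q_j-p_j\|\le C_TP_j$ for $j\le k$, and hence $\rho_j=o(1)$. Subtract the recursion for $p_j$, take the $\xi$-component, and sum. With (6), this yields

$$|m_k|\le C_TP_k+o(1),\qquad m_k\ge(1-o(1))P_k-C_T\,\delta\sum_{j<k}P_j-o(1).\tag{10}$$

**Step 2: Self-sustained growth.** Let $B=20C_T$. Call $k$ a *record* if it maximizes $P_je^{-Bj\delta}$ over $j\le k$. At a record, $\delta\sum_{j<k}P_j\le P_k/B$. If (10) applies and $P_k\ge2$, it follows that

$$m_k\ge0.9P_k-1,\qquad P_{k+1}-P_k\ge c\,\delta e^{0.9\kappa P_k}.\tag{11}$$

Choose a constant $P^*\ge2$ such that $ce^{0.9\kappa P}\ge2BP$ for $P\ge P^*$, and $\sum_{i\ge0}e^{-0.9\kappa(P^*+i)}\le c/2$. By (11), a record with $P_k\ge P^*$ is followed by another record.

Apply Proposition 1(a) with $M=1+C_Te^{BT}P^*$. At the first $k'$ with $m_{k'}>M$, (5) gives $P_{k'}=O(1)$. Then (10) gives $P_{k'}e^{-Bk'\delta}\ge P^*$. Hence some $k_*\le k'$ is a record with $P_{k_*}\ge P^*$.

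Let $k_1$ be the first time that $m_k\ge m^\dagger:=\frac3{4\kappa}\log(1/\delta)$. Before $k_1$, each increment of $P$ is $O(\delta^{1/4})$. By induction, every $k$ from $k_*$ to $\min(k_1,T/\delta)$ is a record with

$$P_k\le(m^\dagger+1)/0.9+o(1).$$

This bound is $O(\log d)$, so (10) remains applicable throughout the induction.

By (11), raising $P$ from $P^*+i$ to $P^*+i+1$ takes at most $1+e^{-0.9\kappa(P^*+i)}/(c\delta)$ steps. Therefore $k_1-k_*\le C\log d+1/(2\delta)<1/\delta$. This proves claim 1.

**Step 3: The jump.** For $m\ge m^\dagger$, (5) gives $s\ge c\delta^{1/4}/\theta\ge\delta^{3/4}$. Thus $\mathcal T(q)=\Pi(q+s(\xi+o(1)))$.

If $s\le2$, then $m\le C\log d$ and $\rho=o(1)$. The new alignment is at least

$$\frac{\rho+s/2}{1+2s}\ge\rho+\frac s{20}.$$

So there are at most $C\delta^{-1/4}\log d$ such steps, and their values of $s$ sum to at most $20$. Once $s>2$, the next iterate lies in the cap $\{\rho\ge1/2\}$.

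**Step 4: Contraction.** On this cap, the terms $s_u$ with $\beta v=\kappa$ have constant ratios. They exceed both $1$ and all other terms by a factor $e^{c\theta}$. Hence $1-|t|$ and $\theta\,dt/dm$ are $o(1)$. By (4) and Lemma 1, $\mathcal T$ maps the cap into itself and is $\frac12$-Lipschitz there.

Lemma 1 also gives $\|\mathcal T(\xi)-\xi\|\le C\delta^{1/2}$, so the fixed point is within $C\delta^{1/2}$ of $\xi$. Taking $k_2$ to be $C\log d$ steps after entry into the cap proves claims 2 and 3. ∎

It remains to rule out a collapse of attention onto the noise of one token.

**Lemma 7 (The Truncation Is Inactive).** With high probability, $\max_i|\langle q_k,z_i\rangle|\le\tau$ for all $k\ge0$ in the setting of Proposition 2, and for all $k\le T/\delta$ in the setting of Proposition 1(b).

## 5 Main Recovery Results

**Definition 1 (Recovery and Stalling).** Iteration (2) *recovers the signal* if there are constants $T,C$ such that the following holds with high probability. For some $k_1\le T\sqrt{L/d}$, the alignment is $o(1)$ up to step $k_1$, and at every step $k\ge k_1+(L/d)^{1/6}$:

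- $\|q_k-\xi\|\le C\sqrt{d/(R\theta^2)}$;
- the $R$ largest attention weights are exactly those of the informative tokens, and their sum is $1-o(1)$.

The iteration *stalls* if there is $C$ such that, for every fixed $T$, with high probability $|\langle q_k,\xi\rangle|\le C/\theta$ for all $k\le T\sqrt{L/d}$.

The error $\sqrt{d/(R\theta^2)}$ is of the same order as that of the normalized mean of the informative tokens.

**Theorem 1 (Iterated Attention Attains $\lambda_*$).** Assume (1).

(a) If $\Gamma'(1)\le\Gamma(1)$ and $\lambda>\lambda(h)$, the iteration recovers the signal.

(b) If $\lambda\le\lambda_*$, the iteration stalls for every kernel.

(c) For the kernel

$$h_*(y)=\sum_v\pi_v\,v\,\exp\big(v\sqrt{\alpha_*}\,y-v^2\alpha_*/2\big),$$

the iteration recovers the signal for every $\lambda>\lambda_*$.

*Proof.* (a) By Lemma 7 and induction, the true and truncated trajectories coincide. Proposition 2 gives the claims about $q_k$, since $\delta\asymp\sqrt{d/L}\asymp d/(R\theta^2)$.

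After $k_2$, every informative token has $\langle q_k,x_i\rangle\ge c\theta$, and every nuisance token has $\langle q_k,x_i\rangle\le\tau$. Each informative weight therefore exceeds each nuisance weight by a factor $e^{c\theta}\gg L$.

(b) Apply Lemma 6 with $\alpha=\alpha_*$, followed by Proposition 1(b) and Lemma 7.

(c) For $h_*$ we have $\Gamma(t)=F(\alpha_*t)$ and $\psi(m)=F(\sqrt{\alpha_*}\,m)$. The equation defining $\alpha_*$ says exactly that $\Gamma'(1)=\Gamma(1)$. Moreover,

$$\lambda(h_*)=\frac{F(\alpha_*)}{\alpha_*}\max_{\alpha>0}\frac{\alpha^2}{F(\alpha)^2}=\lambda_* .$$

Now apply (a). ∎

For the lower bound, draw $\xi\sim N(0,I_d/d)$. Draw the $v_i$ independently, equal to $v\in\mathcal V$ with probability $\pi_vR/L$ and zero otherwise. Theorem 1 applies conditionally to this model, since $\|\xi\|\to1$ and the token counts concentrate.

**Theorem 2 (Matching Low-Degree Bound).** Assume (1) and $\lambda<\lambda_*$. There is $c>0$ such that, for large $d$, every polynomial map $\hat\xi:\mathbb R^{L\times d}\to\mathbb R^d$ of degree $D\le cd/\theta^4$ satisfies

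$$\mathbb E\langle\hat\xi(X),\xi\rangle\le\frac{\sqrt{\alpha_*}}\theta\,\big(\mathbb E\|\hat\xi(X)\|^2\big)^{1/2}.$$

The proof is in Section 6.8. For equal strengths, the optimal kernel is ordinary softmax.

**Corollary 1 (Softmax Attention).** Let $\mathcal V=\{1\}$ and $0<\beta\le1$. Softmax attention recovers the signal if $\lambda>e^{\beta^2-2}/\beta^2$, and stalls otherwise. This threshold equals $\lambda_*=1/e$ exactly when $\beta=1$.

*Proof.* Here $F(\alpha)=e^\alpha$, so $\alpha_*=1$ and $\lambda_*=1/e$. With $\Gamma(1)=1$, we have $\sigma=\beta$ and $\psi(m)=e^{\beta m-\beta^2/2}$. Thus $\lambda(h)=e^{\beta^2-2}/\beta^2$, and recovery follows from Theorem 1(a).

For the converse, note that the $r_{kj}$ depend only on the kernel and $\gamma$. Apply Lemma 6 to the auxiliary profile $\mathcal V=\{\beta\}$, with $\alpha=1$ and parameter $e^{-\beta^2}/\beta^2$ in place of $\lambda$. It shows that the solution of

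$$\mathsf n_k=\sum_{j<k}r_{kj}e^{\beta^2(\mathsf n_j-1)}$$

satisfies $\mathsf n_k\le1$.

If $\lambda\le\lambda(h)$, then (9) gives $\beta\mathsf m_k\le\sum_jr_{kj}e^{\beta\mathsf m_j-1}$. Since $e^{y-1}\le e^{\beta^2(y-1)}$ for $y\le1$, induction yields $\beta\mathsf m_k\le\mathsf n_k\le1$. Proposition 1(b) and Lemma 7 finish the proof. ∎

**Remark 1 (Other Estimators).** By Feldman [20], the leading eigenvector of $X^\top X$ has limiting squared overlap $(1-1/(\lambda F'(0)))_+$ with $\xi$. The inequality $e^y\ge ey$ gives $\lambda_*\le1/(eF'(0))$. The optimal kernel therefore improves on the spectral threshold by a factor of at least $e$.

The threshold is not statistical. For equal strengths, a union bound gives $\|\sum_{i\in S}z_i\|\le\sqrt{Rd}+2R\sqrt{\log L}=o(R\theta)$ for all $R$-subsets $S$. Maximizing $\|\sum_{i\in S}x_i\|$ over these subsets thus recovers $\xi$ for every $\lambda>0$.

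**Remark 2 (Scope).** Recovery holds at all later times, whereas stalling is proved for $O(\sqrt{L/d})$ steps. Theorem 2 concerns polynomials, so it is evidence of general computational hardness and not a proof of it. For softmax with $\beta>1$, we prove stalling for $\lambda\le1/e$ but do not determine the threshold.

## 6 Appendices

### 6.1 Proof of Lemma 1

The bound on $\|z_i\|$ is a Gaussian tail bound. Fix one group of $n'$ tokens of equal strength, possibly zero. For $\varphi\in\{w_\beta,w_\beta'\}$, $j\in\{0,1,2\}$ and $\|q\|\le1$, put

$$S(q)=\frac1{\sqrt{n'd}}\sum_i\Big(\varphi(\langle q,z_i\rangle)z_i^{\otimes j}-\mathbb E[\varphi(\langle q,z_i\rangle)z_i^{\otimes j}]\Big).$$

For a unit vector $e$, consider $Y=(\varphi(\langle q,z\rangle)-\varphi(\langle q',z\rangle))\langle e,z\rangle^j$. Its first factor is bounded by $2W$ and has $L^4$ norm at most $C\|q-q'\|$. By Cauchy–Schwarz,

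$$\mathbb E|Y|^p\le C\|q-q'\|^2\,p!\,(CW)^{p-2}\qquad(p\ge2).$$

Bernstein's inequality and a $\frac14$-net over $e$ give, with probability at least $1-2\cdot9^de^{-t}$,

$$\|S(q)-S(q')\|\le C\|q-q'\|\sqrt{t/d}+CWt/\sqrt{n'd}.$$

Take $2^{-l}$-nets of the ball of size at most $(3\cdot2^l)^d$, for $l\le C\log d$. Apply the bound with $t=C(l+1)d$ to all pairs of points from levels $l$ and $l+1$. The second terms sum to $O(W\log^2d\,\sqrt{d/n'})=o(1)$. Finer scales are negligible, since $S$ is $d^{O(1)}$-Lipschitz when $\max\|z_i\|\le2\sqrt d$. Chaining gives

$$\|S(q)-S(q')\|\le C\sum_{2^{-l}\le\|q-q'\|}2^{-l}\sqrt{l+1}+o(1)\le C\|q-q'\|^{1/2}+o(1).$$

Bernstein's inequality also gives $\|S(0)\|\le C$, so $S$ is bounded.

Both $N$ and $DN$ are finite combinations of such processes, and $DN$ is symmetric. Finally, on the sphere,

$$U_u(q)=\Big(\mathbb Ew_\beta(G)+\sqrt{d/R_v}\,S_0(q)\Big)\xi+\frac{\mathbb E[Gw_\beta(G)]\,q+\sqrt{d/R_v}\,S_1(q)}{\theta v},$$

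where $S_0,S_1$ and their derivatives are processes of the same kind. The claims follow from (5) and $\mathbb Ew_\beta(G)=1-O(e^{-\tau^2/3})$. ∎

### 6.2 Proof of Lemma 2

Let $V(q)=N(q)-\langle q,N(q)\rangle q$. Its derivative satisfies the same bounds as $DN$. Solve

$$\dot p=V(p),\quad p(0)=q_0,\qquad \dot y=DV(p)y+\phi(\langle y,\xi\rangle)\xi,\quad y(0)=0,$$

and set $\bar m=\langle y,\xi\rangle$. The path $p$ stays on the sphere. By Grönwall's inequality, $y$ is bounded and Lipschitz on $[0,T]$.

For unit $q$, write $\Pi(q+\gamma g)=q+\gamma\Psi_\gamma(q,g)$, where

$$\Psi_\gamma(q,g)=\frac{(q+\gamma g)(1+2\gamma\langle q,g\rangle+\gamma^2\|g\|^2)^{-1/2}-q}\gamma,\qquad \Psi_0(q,g)=g-\langle q,g\rangle q .$$

This is a combination of $q$ and $g$ whose coefficients are smooth in $(\gamma,\langle q,g\rangle,\|g\|^2)$. For small $\gamma$ and bounded $q,g$, its first two derivatives therefore have dimension-free bounds.

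Let $y_k=\theta(q_k-p_k)$. Grönwall's inequality gives $\|p_k-p(k\gamma)\|\le K\gamma$ and $\|y_k\|\le K$. Since $\theta\to\infty$, Lemma 1 gives $\theta(N(q_k)-N(p_k))=DN(p_k)y_k+o(1)$. Expanding $\Psi_\gamma$, we obtain

$$y_{k+1}=y_k+\gamma\Big(DV(p_k)y_k+\phi(m_k)(I-p_kp_k^\top)\xi+O(\gamma)+o(1)\Big).$$

By (6), $m_k=\langle y_k,\xi\rangle+o(1)$ and $(I-p_kp_k^\top)\xi=\xi+o(1)$. For $|t-k\gamma|\le\gamma$ we have $\|DV(p_k)-DV(p(t))\|\le K\sqrt\gamma+o(1)$. A final application of Grönwall's inequality gives $\|y_k-y(k\gamma)\|\le K\sqrt\gamma+o(1)$, after enlarging $K$. ∎

### 6.3 Proof of Lemma 3

**Step 1: Nondegeneracy.** Suppose $Q=(Q_{jl})_{j,l\le k}$ is positive definite. Applying $\Gamma$ entrywise gives a matrix at least $\Gamma'(0)Q$, by the Schur product theorem. Hence $\mathsf q_0,\eta_0,\dots,\eta_k$ are linearly independent. Since $r_{k+1,k}>0$, so are $\mathsf q_0,\dots,\mathsf q_{k+1}$. By induction, all these Gram matrices are positive definite.

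**Step 2: Gaussian conditioning.** Let $Z$ be the $n\times d$ matrix of nuisance tokens, and put $\mathbf w_k=w(Zq_k)/\sqrt n$. Then

$$N(q_k)=d^{-1/2}Z^\top\mathbf w_k-\sqrt{n/d}\,\bar w\,q_k .$$

Let $(e_j)$ and $(\tilde e_j)$ be the Gram–Schmidt sequences of $(q_j)$ and $(\mathbf w_j)$, choosing any new orthonormal vector at a degenerate step. Reveal $Ze_0,Z^\top\tilde e_0,Ze_1,\dots$ in order. Each query is determined by $q_0$ and the earlier answers. Given those answers, $Z$ is still standard Gaussian on the orthogonal complements of the queries.

On an enlarged probability space there are therefore standard Gaussian vectors $g_j\in\mathbb R^n$ and $\tilde g_j\in\mathbb R^d$, each independent of everything preceding it, such that

$$Ze_j-g_j\in\operatorname{span}(\tilde e_l:l<j),\qquad Z^\top\tilde e_j-\tilde g_j\in\operatorname{span}(e_l:l\le j).$$

It follows that $\tilde e_l^\top Ze_j$ equals $\langle\tilde g_l,e_j\rangle$ for $l<j$, and $\langle g_j,\tilde e_l\rangle$ for $l\ge j$. The projections of $g_j$ and $\tilde g_j$ onto the two displayed spans are $O_P(1)$. Define

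$$y_k=\sum_{j\le k}\langle e_j,q_k\rangle g_j,\qquad \hat\eta_k=d^{-1/2}\sum_{j\le k}\langle\tilde e_j,\mathbf w_k\rangle\tilde g_j .$$

Expanding in the two bases gives, with errors in Euclidean norm,

$$Zq_k=y_k+\sum_{l<k}\langle\tilde g_l,q_k\rangle\tilde e_l+O_P(1),\tag{12}$$

$$Z^\top\mathbf w_k=\sqrt d\,\hat\eta_k+\sum_{l\le k}\big(\langle g_l,\mathbf w_k\rangle+O_P(W)\big)e_l.\tag{13}$$

**Step 3: Empirical averages.** The rows $(g_{0i},\dots,g_{ki})$ are i.i.d. Gaussian vectors of fixed dimension. Consider a product of at most two coordinates and at most two factors $w$ or $w'$, evaluated at unit linear forms of the row. Its empirical mean is within $O_P(W^2\sqrt{\log d/n})$ of its expectation, uniformly in the forms. This follows from Bernstein's inequality on a net of polynomial size.

By (12), $\|\mathbf w_k-w(y_k)/\sqrt n\|=O_P(W\sqrt{d/n})=o_P(1)$. Consequently,

$$\langle\hat\eta_j,\hat\eta_k\rangle=\langle\mathbf w_j,\mathbf w_k\rangle+o_P(1)=\Gamma(\langle q_j,q_k\rangle)+o_P(1).$$

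Also, $\langle\hat\eta_j,q_0\rangle$ and $\langle\hat\eta_j,\xi\rangle$ are $O_P(d^{-1/2})$.

**Step 4: Induction.** We claim that with high probability, and with no error term,

$$q_k=\hat b_kq_0+\sum_{j<k}\hat r_{kj}\big(\hat\eta_j+\phi(m_j)\xi/\theta\big),\tag{14}$$

where the coefficients converge in probability to those of $\mathsf q_k$. Assume this through step $k$. Step 3 then gives $\langle q_j,q_l\rangle\to Q_{jl}$ for $j,l\le k$. Substituting (14) into (12) gives

$$Zq_k=y_k+\sqrt d\,E_k,\qquad E_k=\sum_{j<k}r_{kj}\,w(y_j)/\sqrt n+o_P(1).$$

Taylor's formula yields

$$\frac{\langle g_l,\mathbf w_k\rangle}{\sqrt d}=\frac{\langle g_l,w(y_k)\rangle}{\sqrt{nd}}+\frac1{\sqrt n}\sum_ig_{li}w'(y_{ki})E_{ki}+O\big(W\sqrt{d/n}\,\|g_l\|_\infty\|E_k\|^2\big).$$

The remainder is $o_P(1)$. By Step 3, the first term is $\sqrt{n/d}\,\bar w\langle e_l,q_k\rangle+o_P(1)$. By Step 3 and Gaussian integration by parts, the second term is

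$$\sum_{j<k}r_{kj}\big\langle e_l,\ \Gamma'(Q_{kj})q_j+\Gamma_2(Q_{kj})q_k\big\rangle+o_P(1).$$

Thus (13) gives

$$N(q_k)=\hat\eta_k+\sum_{j<k}r_{kj}\Gamma'(Q_{kj})q_j+\omega_kq_k$$

up to a vector of norm $o_P(1)$ in $\operatorname{span}(e_0,\dots,e_k)$. By Step 1, this vector is a combination of $q_0,\dots,q_k$ with $o_P(1)$ coefficients. This proves (14) at step $k+1$, together with the convergence of inner products.

Finally, take the inner product of (14) with $\theta\xi$ and use $\theta/\sqrt d\to0$. ∎

### 6.4 Proof of Lemma 4

Put $y_j=\langle\mathsf q_j,G\rangle$ and $\Phi=\sum_{j<k}r_{kj}h(y_j)$. By (7) and $\eta_j\perp\mathsf q_0$,

$$\mathbb E\Phi^2=\Big\|\sum_jr_{kj}\eta_j\Big\|^2\le1,\qquad a:=\langle\mathsf q_k,\eta_k\rangle=\mathbb E[\Phi h(y_k)].$$

Let $g(y)=yh'(y)-h''(y)-\sigma^2h(y)$. For a unit vector $e\perp\mathsf q_k$, Gaussian integration by parts gives

$$\langle\mathsf o_k,e\rangle=\mathbb E[\Phi h'(y_k)\langle e,G\rangle],\qquad \langle\mathsf o_k,\mathsf q_k\rangle=\sigma^2a+\mathbb E[\Phi g(y_k)].$$

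Since $\mathbb Eh(y_k)^2=1$ and $\mathbb Eh'(y_k)^2=\sigma^2$, the variables $h(y_k)$, $g(y_k)$ and $h'(y_k)\langle e,G\rangle$ are mutually orthogonal. Let $\perp$ denote projection orthogonal to $\mathsf q_k$, and take $e$ parallel to $\mathsf o_k^\perp$. Bessel's inequality and $\sigma\le1$ give

$$\frac{(\mathbb E[\Phi g(y_k)])^2}{\mathbb Eg(y_k)^2}\le1-a^2-\frac{\|\mathsf o_k^\perp\|^2}{\sigma^2}\le\|\eta_k^\perp\|^2-\|\mathsf o_k^\perp\|^2\le C\|\eta_k^\perp+\mathsf o_k^\perp\|=C\|\mathsf V_k\|.$$

The lemma follows from $\mu_k=(1+\sigma^2)a+\mathbb E[\Phi g(y_k)]$ and $a\le1$. ∎

### 6.5 Proof of Lemma 5

**Step 1: Choice of constants.** For small $\epsilon>0$, put $\mu=1+\sigma^2+\epsilon$ and $\tilde\sigma^2=(1-\epsilon)^3\sigma^2$. Let $Y$ be semicircular with mean $\mu$ and variance $\tilde\sigma^2$, so that $\epsilon\le Y\le C$. Define

$$\chi(t)=(1-\epsilon)\,\mathbb E\frac{1-e^{-tY}}Y,\qquad\text{so that}\qquad \chi(\infty)=\frac{2(1-\epsilon)}{\mu+\sqrt{\mu^2-4\tilde\sigma^2}} .$$

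Because $\sigma\le1$, we have $\chi(\infty)\to1$ as $\epsilon\to0$. Fix $\epsilon$ with $\sqrt\lambda\,\chi(\infty)>\sqrt{\lambda(h)}$. For some $\Delta>0$,

$$\sqrt\lambda\,\chi(\infty)\psi(m)\ge m+2\Delta\qquad(m\ge0).$$

For $i\ge0$, define $t_i$ by $\sqrt\lambda\,\chi(t_i)\psi(i\Delta)=(i+1)\Delta$. The function $\psi$ grows exponentially and $\chi'(0)>0$, so $S=1+\sum_it_i$ is finite.

**Step 2: A slow window.** On the event of Lemma 1, $p_{k+1}=\Pi(p_k+\gamma'V(p_k))$ for some $\gamma'\in[\gamma/2,2\gamma]$. Hence

$$p_{k+1}=p_k+\gamma'V(p_k)+O(\gamma^2\|V(p_k)\|^2).$$

The potential of $N$ therefore increases by at least $\gamma\|V(p_k)\|^2/4$ at each step, and its oscillation is at most $C$. The field $V$ is $C$-Lipschitz. Passing to the limit by Lemma 3, we obtain

$$\gamma\sum_{k\ge0}\|\mathsf V_k\|^2\le C,\qquad \|\mathsf q_{k+1}-\mathsf q_k\|+\|\mathsf V_{k+1}-\mathsf V_k\|\le C\gamma\|\mathsf V_k\|.$$

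Among the first $J$ consecutive windows of $\lceil S/\gamma\rceil$ steps, one has $\gamma\sum\|\mathsf V_k\|\le(C(S+1)/J)^{1/2}$. On that window, the diameter of the path and the largest $\|\mathsf V_k\|$ are both $O(\sqrt{S/J})$. Fix $J$ large. By Lemma 4, for all small $\gamma$ and all $k,l$ in the window,

$$\frac{1+\gamma\omega_k}{\ell_k}\ge1-\gamma\mu,\qquad \frac1{\ell_k}\ge1-\epsilon,\qquad \Gamma'(Q_{kl})\ge(1-\epsilon)\sigma^2.$$

Set $T_0=J(S+1)$. This does not depend on $\gamma$ or $M$.

**Step 3: The response in the window.** Put $\tilde r_{kj}=r_{kj}/((1-\epsilon)\gamma)$. For indices in the window, (8) gives $\tilde r_{j+1,j}\ge1$ and

$$\tilde r_{k+1,j}\ge(1-\gamma\mu)\tilde r_{kj}+\gamma^2\tilde\sigma^2\sum_{j<l<k}\tilde r_{kl}\tilde r_{lj}.$$

The semicircular moments $A_i=\mathbb E(1-\gamma Y)^i$ satisfy $A_0=1$ and

$$A_{i+1}=(1-\gamma\mu)A_i+\gamma^2\tilde\sigma^2\sum_{l=0}^{i-1}A_lA_{i-1-l}.$$

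By induction, $\tilde r_{kj}\ge A_{k-j-1}$. Whenever $k-b$ and $k$ lie in the window,

$$\sum_{j=k-b}^{k-1}r_{kj}\ge(1-\epsilon)\,\mathbb E\frac{1-(1-\gamma Y)^b}Y\ge\chi(b\gamma).\tag{15}$$

**Step 4: Feedback.** All terms in (9) are nonnegative, so earlier history can be discarded in a lower bound. Suppose $\mathsf m_k\ge i\Delta$ from some point of the window to its end. This holds for $i=0$. By (15) and the definition of $t_i$, we then have $\mathsf m_k\ge(i+1)\Delta$ from $\lceil t_i/\gamma\rceil$ steps later to the end.

Choose an integer $I>M/\Delta$. For $\gamma<1/I$, the first $I$ stages take fewer than $S/\gamma$ steps, so they fit in the window. ∎

### 6.6 Proof of Lemma 6

We show by induction that some $\zeta$ with $\|\zeta\|^2\le\alpha$ satisfies $\langle\zeta,\mathsf q_j\rangle=\mathsf m_j$ for all $j\le k$. For $k=0$, take $\zeta=0$. Given $\zeta$, put

$$\Lambda=\sum_v\pi_vv\,e^{v\langle\zeta,G\rangle-v^2\|\zeta\|^2/2}.$$

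Then $\mathbb E[\Lambda h(\langle\mathsf q_j,G\rangle)]=\psi(\mathsf m_j)$ for $j\le k$, and $\mathbb E\Lambda^2=F(\|\zeta\|^2)$.

Consider the linear functional sending $\mathsf q_0$ to $0$ and $\eta_j$ to $\sqrt\lambda\,\psi(\mathsf m_j)$ for $j\le k$. By (7) and Cauchy–Schwarz, its squared norm is at most $\lambda F(\alpha)\le\alpha$. By (9), it sends $\mathsf q_j$ to $\mathsf m_j$ for all $j\le k+1$. Its representing vector completes the induction. ∎

### 6.7 Proof of Lemma 7

A superscript $(i)$ means that $z_i$ has been replaced by an independent copy. With high probability, Lemma 1 holds for all $L+1$ resulting contexts. On this event,

$$\|N-N^{(i)}\|\le CW\delta/\sqrt d,\qquad \|U_u-U_u^{(i)}\|\le CW\theta\delta/\sqrt d.\tag{16}$$

We use the inequality $\|\Pi y-\Pi y'\|\le\|y-y'\|/\min(\|y\|,\|y'\|)$.

**Step 1: Before the jump.** Let $\Delta_k=\|q_k-q_k^{(i)}\|$. While $\Delta_k\le d^{-1/2}$,

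$$\sum_u|s_u(m_k)-s_u(m_k^{(i)})|\le s_k(e^{\kappa\theta\Delta_k}-1)=(1+o(1))\kappa\theta s_k\Delta_k .$$

For $k<k_1$, the vectors normalized in (3) have norm $1+O(\delta+s_k)$. Hence

$$\Delta_{k+1}\le e^{C\delta+(1+o(1))\kappa\theta s_k}\Big(\Delta_k+CW\delta d^{-1/2}(\delta+\theta s_k)\Big).$$

By Proposition 2, for $k\le k_1$,

$$\Delta_k\le Ce^{(1+o(1))\kappa P_k}\,W\delta d^{-1/2}(1+P_k)\le\delta^{1/6-o(1)}d^{-1/2}.$$

This closes the induction on $\Delta_k\le d^{-1/2}$.

Each $\langle q_k^{(i)},z_i\rangle$ is standard Gaussian, and $\tau^2\gg\log d$. With high probability, all of them are at most $\tau/2$ in absolute value for $i\le L$ and $k\le T/\delta$. This proves the claim up to $k_1$. In the setting of Proposition 1(b), $P_k=O(1)$, and the same argument works up to $T/\delta$.

**Step 2: During the jump.** Here the feedback is too sensitive for a direct comparison. We instead treat the coefficients $t$ in (4) as controls and take a union bound over them.

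Suppose $t_u\ge0$ and $\delta^{3/4}/3\le|t|\le1$. On the hemisphere $\{\rho\ge0\}$, the vector normalized in (4) has a nonnegative $\xi$-component. Its norm is at least

$$\sqrt{(1-|t|)^2+|t|^2}-C\delta-C\varepsilon_d|t|,$$

and its Lipschitz constant in $q$ is at most $1-|t|+C\delta+C\varepsilon_d|t|$. Thus $\mathcal T_t$ preserves the hemisphere, is $e^{C\delta+C\varepsilon_d|t|}$-Lipschitz in $q$, and is $C$-Lipschitz in $t$. For every subspace $\mathcal P$ containing $\xi$, Lemma 1 also gives

$$\operatorname{dist}(\mathcal T_tq,\mathcal P)\le e^{C\delta+C\varepsilon_d|t|}\operatorname{dist}(q,\mathcal P)+C\delta+C|t|\delta^{1/2}.\tag{17}$$

The same statements hold for $\mathcal T_t^{(i)}$.

Call a sequence of such controls *admissible* if it has at most $\delta^{-1/3}$ terms, coordinates in $(\delta/d)\mathbb Z$, and $\sum|t|\le C\log d$. Along an admissible sequence, the Lipschitz factors have product $1+o(1)$, by (5).

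Let $\mathcal A_i$ consist of the points reached from some $q_k^{(i)}$ in the hemisphere, with $k\le T/\delta$, by an admissible sequence of maps $\mathcal T_t^{(i)}$. This set is independent of $z_i$ and has at most $\exp(C\delta^{-1/3}\log d)$ elements.

By (17), each of its points is within $C\delta^{1/2}\log d$ of the corresponding plane $\operatorname{span}(\xi,q_k^{(i)})$. Gaussian union bounds give two facts with high probability, simultaneously for all $i$:

- The projection of $z_i$ onto each such plane has norm at most $\tau/2$.
- For each $a\in\mathcal A_i$, its component $a^\perp$ orthogonal to the corresponding plane satisfies $|\langle a^\perp,z_i\rangle|\le\delta^{-1/4}\|a^\perp\|$.

Hence $|\langle a,z_i\rangle|\le\tau/2+o(1)$ for all $a\in\mathcal A_i$.

Now round the true controls $t(m_k)$, for $k_1\le k<k_2$, down to the grid. The resulting sequence is admissible by Proposition 2. Run it from $q_{k_1}^{(i)}$, which lies in the hemisphere by Step 1. By (16) and the Lipschitz bounds, this path stays within

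$$C\Big(\Delta_{k_1}+\delta^{2/3}/d+Wd^{-1/2}\big(\delta^{5/3}+\theta\delta\log d\big)\Big)=o(d^{-1/2})$$

of $q_k$. Therefore $|\langle q_k,z_i\rangle|\le\tau/2+o(1)$ up to $k_2$.

**Step 3: After the jump.** For $k\ge k_2$, Proposition 2 gives $|\langle q_k-q_{k_2},z_i\rangle|\le2/\sqrt d$. ∎

### 6.8 Proof of Theorem 2

Write $p=R/L$ and $M_k=\sum_v\pi_vv^k$. Then $F(\alpha)=\sum_{k\ge0}M_{k+1}^2\alpha^k/k!$.

**Step 1: A dual certificate.** Let $Z$ now denote the full $L\times d$ noise matrix. For $\nu\in\mathbb N^{L\times d}$, let $I(\nu)$ be its set of nonzero rows, and let $\mathrm{He}_\nu$ be the corresponding product of monic Hermite polynomials. The variables

$$B_\nu=\mathrm{He}_\nu(Z)\prod_{i\in I(\nu)}\frac{\mathbf 1\{v_i=0\}}{1-p}$$

are orthogonal, with $\mathbb EB_\nu^2=\nu!\,(1-p)^{-|I(\nu)|}$.

For $i\in I(\nu)$, put $Y_i=pM_{|\nu_i|}(\theta\xi)^{\nu_i}$. The rows are independent given $\xi$. Hence $\mathbb E[B_{\nu'}\mathrm{He}_\nu(X)]$ vanishes unless $\nu'$ is the restriction of $\nu$ to a set of rows $S\subset I(\nu)$. In that case it equals $\nu'!\,\mathbb E\prod_{i\in I(\nu)\setminus S}Y_i$.

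Let $K_{j\nu}$ be the joint cumulant of $\xi_j$ and $(Y_i)_{i\in I(\nu)}$, and set

$$g_j=\sum_{|\nu|\le D}K_{j\nu}B_\nu/\nu! .$$

The moment–cumulant identity gives $\mathbb E[g_j\mathrm{He}_\nu(X)]=\mathbb E[\xi_j\mathrm{He}_\nu(X)]$ for $|\nu|\le D$. By Cauchy–Schwarz, it suffices to prove that $\sum_j\mathbb Eg_j^2\le\alpha_*/\theta^2$.

**Step 2: Connected pairings.** Fix $r$ nonzero rows with degrees $k_1,\dots,k_r$. Summing over a row $\nu_i$ with weight $1/\nu_i!$ is the same as summing over ordered tuples in $[d]^{k_i}$ with weight $1/k_i!$.

The cumulant of $\xi_j$ and the $r$ monomials vanishes unless $1+\sum k_i=2E$ is even. By Wick's formula, it then equals $d^{-E}$ times the number of connected pairings of the $2E$ factors that pair only equal coordinates. In particular, it lies between zero and the corresponding moment.

In its square, bound one copy by that moment and expand the other. Summing over all coordinates, including $j$, each connected pairing contributes at most

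$$d^{-E}\,\mathbb E\|\xi\|^{2E}\le d^{-E}(1+D/d)^E.$$

With $A=Lp^2/(1-p)$ and $b=\theta^4(1+D/d)/d$, we obtain

$$\theta^2\sum_j\mathbb Eg_j^2\le\sum_{r=1}^D\frac{A^r}{r!}\sum_{k_1,\dots,k_r}b^E\,\#\{\text{connected pairings}\}\prod_i\frac{M_{k_i}^2}{k_i!}.\tag{18}$$

**Step 3: Reduction to trees.** A connected pairing determines a connected multigraph on $[r]$, rooted at the vertex paired with $\xi_j$. For edge multiplicities $n_{il}$, the number of pairings giving that multigraph is

$$\frac{\prod_ik_i!}{\prod_{i<l}n_{il}!\ \prod_i2^{n_{ii}}n_{ii}!}.$$

Choose a spanning tree, and let $\bar v=\max\mathcal V$. Since $M_{k+1}\le\bar vM_k$, each additional edge has weight at most $b\bar v^4$. Summing over all additional edges and loops costs a factor at most $\exp(b\bar v^4r^2/2)\le\exp(b\bar v^4Dr/2)$.

With $z=Ab\,e^{b\bar v^4D/2}$, the right side of (18) is therefore at most

$$\sum_{r\ge1}\frac{z^r}{r!}\sum_{\text{rooted trees on }[r]}\ \prod_{i=1}^rM^2_{1+\mathrm{children}(i)}.$$

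Let $\Sigma_H$ be this sum restricted to trees with at most $H$ levels. Decomposing at the root gives $\Sigma_0=0$ and $\Sigma_{H+1}=zF(\Sigma_H)$.

Since $Ab\to\lambda<\lambda_*$, we have $z\le\lambda_*$ when $D\le cd/\theta^4$, $c$ is small and $d$ is large. As $\lambda_*F(\alpha_*)=\alpha_*$, induction gives $\Sigma_H\le\alpha_*$ for every $H$. ∎

## References

1. L. V. Truong. Asymptotic signal subspace recovery in softmax attention models. arXiv:2606.22406.
2. A. Vaswani et al. Attention is all you need. NeurIPS, 2017.
3. N. Barnfield, H. Cui, Y. M. Lu. High-dimensional analysis of single-layer attention for sparse-token classification. arXiv:2509.25153.
4. R. Maulen-Soto, C. Boyer. Attention-based PCA. arXiv:2605.18315.
5. H. Ramsauer et al. Hopfield networks is all you need. ICLR, 2021.
6. Y. Deshpande, A. Montanari. Finding hidden cliques of size $\sqrt{N/e}$ in nearly linear time. *Found. Comput. Math.*, 2015.
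7. B. Hajek, Y. Wu, J. Xu. Submatrix localization via message passing. arXiv:1510.09219.
8. Y. Sohn, A. S. Wein. Sharp phase transitions in estimation with low-degree polynomials. arXiv:2502.14407.
9. T. Schramm, A. S. Wein. Computational barriers to estimation from low-degree polynomials. *Ann. Statist.*, 2022.
10. M. Celentano, A. Montanari, Y. Wu. The estimation error of general first order methods. COLT, 2020.
11. S. Sarao Mannelli, G. Biroli, C. Cammarota, F. Krzakala, L. Zdeborová. Who is afraid of big bad minima? arXiv:1907.08226.
12. R. Gheissari, A. Jagannath, Y. Xu. Finding planted cliques using gradient descent. arXiv:2311.07540.
13. L. F. Cugliandolo, J. Kurchan. Analytical solution of the off-equilibrium dynamics of a long-range spin-glass model. *Phys. Rev. Lett.*, 1993.
14. G. Ben Arous, A. Dembo, A. Guionnet. Cugliandolo–Kurchan equations for dynamics of spin-glasses. *Probab. Theory Related Fields*, 2006.
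15. M. Celentano, C. Cheng, A. Montanari. The high-dimensional asymptotics of first order methods with random data. arXiv:2112.07572.
16. C. Gerbelot, E. Troiani, F. Mignacco, F. Krzakala, L. Zdeborová. Rigorous dynamical mean field theory for stochastic gradient descent methods. arXiv:2210.06591.
17. E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 2014.
18. Y. V. Fyodorov. High-dimensional random fields and random matrix theory. *Markov Process. Related Fields*, 2015.
19. B. Huang, M. Sellke. Strong topological trivialization of multi-species spherical spin glasses. arXiv preprint, 2023.
20. M. J. Feldman. Spiked singular values and vectors under extreme aspect ratios. arXiv:2104.15127.
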